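# A Periodic-Gain Scheme and the Exact Coupling Limit for Distributed State Estimation of Networks of Identical Linear Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how strongly the nodes of a network can be coupled before distributed state estimation becomes impossible. The nodes are identical, linear, driven by Gaussian noise, and observable for at least one value of the coupling. Information travels one hop per step. The mean-square error must be bounded uniformly over all network sizes and all coupling matrices in a given norm ball, either symmetric or general. This is possible if and only if an explicit index of the node's unobservable modes is less than one.

The main result is that this limit is attained by the plain predictor–corrector, in which each node feeds back only its own current innovation, with one periodic gain shared by all nodes and all graphs. This is proved for scalar inner coupling, for second-order nodes, for almost all nodes with at least two outputs, and for almost all single-output nodes whose matrix pencil has a real eigenvalue. One extra constant gain handles almost all remaining nodes, and exceptional nodes are shown to exist. Almost all nodes with at least two outputs have no coupling limit at all. In contrast, for almost all nodes with at least three states per output, covariance recursions that discard cross-covariances diverge under strong coupling for every choice of gains.

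## I. Introduction

In a complex network, the dynamics of each node is driven by the states of its neighbors, so the estimation errors of the nodes are coupled as well. A standard estimator lets each node predict its state from the estimates of its neighbors and then correct the prediction with its own innovation. Duan, Wang, Duan and Chen [1] start from this structure because it keeps communication low. They decouple a regularized least-squares problem and obtain feasibility criteria that are checked only once. These criteria require weak coupling, and they tighten as the number of nodes grows. It is natural to ask how much of this restriction comes from the design, how much from the use of local innovations, and how much no estimator can avoid.

Most existing designs follow one of two routes. The first solves matrix inequalities or Riccati-like equations for the augmented network [2], [3], which requires global information. The second propagates one covariance bound per node and discards the cross-covariances [4]–[6]. On this route, Farina and Carli [5] gave small-gain conditions, and Hu et al. [6] characterized the boundedness of their recursion by a linear matrix inequality. Such criteria decide whether a particular recursion is bounded. They do not decide whether a good estimator exists.

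Several other lines of work are related. Finite communication speed in spatially invariant systems was studied in [7]. A directed chain of identical nodes is a two-dimensional (2-D) system, whose dynamic observers are characterized by a polynomial rank test [8]. Periodic Chebyshev gains are known to be worst-case optimal for scalar consensus [9]. Time-varying memoryless output feedback can assign the poles or nullify the state of a single linear system [10], [11]. The problem here is to treat a continuum of systems, one for each possible eigenvalue of the coupling matrix, with the same memoryless gains and at the optimal rate.

This paper makes three contributions for networks of identical linear nodes.

*First*, the exact coupling limit of all one-hop estimators is found, including nonlinear and graph-dependent ones (Theorems 1 and 2). On a directed chain, it reduces to the known 2-D rank test.

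*Second*, and mainly, the local-innovation estimator with a common periodic gain is shown to attain this limit in the cases listed in the abstract (Theorem 3).

*Third*, the loss caused by discarding cross-covariances is shown to be unbounded for almost all nodes with at least two outputs and at least three states per output (Proposition 2).

Section II formulates the problems and Section III states the results. Section IV gives examples and Section V concludes. The proofs are collected in the appendices.

## II. Preliminaries and Problem Statement

### A. Notations and Useful Lemmas

*Notations:* $\|\cdot\|$ is the 2-norm, and $\mathbb C_\infty=\mathbb C\cup\{\infty\}$. "Almost all" refers to Lebesgue measure. The letter $C$ denotes constants independent of the time, the network size and the coupling matrix.

$\mathcal P_d$ is the space of real polynomials in $\mu$ of degree at most $d$. Its elements are identified with binary forms of degree $d$ in $(s,\mu)$. Thus the value at $\infty$ is the coefficient of $\mu^d$, and roots are counted in $\mathbb C_\infty$. A vector in $\mathcal P_d^m$ is *zero-free* if it vanishes nowhere in $\mathbb C_\infty$. Every nonzero vector is a scalar polynomial times a zero-free vector.

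For $M(\mu)=\sum_jM_j\mu^j$, write $M(W)=\sum_jW^j\otimes M_j$ and $\|M\|_\Omega=\max_{\mu\in\Omega}\|M(\mu)\|$.

Fix $c\in\mathbb R$ and $b>0$. The class $\mathcal W$ is one of the following two sets of real square matrices of arbitrary size.

| | Undirected class | Directed class |
|---|---|---|
| $\mathcal W$ | $W=W^\top$, $\lVert W-cI\rVert\le b$ | $\lVert W-cI\rVert\le b$ |
| $\Omega$ | $[c-b,c+b]$ | closed disc, center $c$, radius $b$ |
| $\sigma$ | $b/2$ | $b$ |
| $\zeta=\zeta(\mu)$ | $\mu=c+\sigma(\zeta+\zeta^{-1})$, $\lvert\zeta\rvert\ge1$ | $\mu=c+\sigma\zeta$ |
| $\Theta_T(\mu)$ | $\sigma^T(\zeta^T+\zeta^{-T})$ | $\sigma^T\zeta^T$ |

Put $\psi(\mu)=\max\{1,|\zeta(\mu)|\}$. Then $\sigma$ is the logarithmic capacity of $\Omega$, and $\log\psi$ is its Green's function.

**Lemma 1.** For every matrix polynomial $M$ and every $W\in\mathcal W$, one has $\|M(W)\|\le\|M\|_\Omega$.

This follows from the spectral theorem in the undirected case. In the directed case, it is the matrix-valued von Neumann inequality [12].

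**Lemma 2.** $\Theta_T$ is a monic polynomial of degree $T$ with real roots $\tau_1,\dots,\tau_T\in\Omega$. Moreover, $\|\Theta_T\|_\Omega\le2\sigma^T$, and $|\Theta_T(p)|\ge(1-\psi(p)^{-2})(\sigma\psi(p))^T$ for finite $p\notin\Omega$.

These are the standard properties of Chebyshev polynomials, and they can be read off from the table.

### B. Problem Statement

Consider the network
$$x_{k+1,i}=Fx_{k,i}+a\sum_{j\in\mathcal N_i}\pi_{ij}Gx_{k,j}+\omega_{k,i},\qquad y_{k,i}=Hx_{k,i}+\nu_{k,i},\tag{1}$$
for $i=1,\dots,N$. Here $x_{k,i}\in\mathbb R^n$, $y_{k,i}\in\mathbb R^r$, and $\mathcal N_i$ consists of $i$ and all $j$ with $\pi_{ij}\ne0$.

The stacked initial state $x_0$ and all noise vectors are independent, zero-mean and Gaussian, with covariances at most $\kappa_2I$. The process noise covariances satisfy $Q_{k,i}\ge\kappa_1I>0$. The coupling matrix $W=a[\pi_{ij}]$ belongs to $\mathcal W$. Write $A(\mu)=F+\mu G$.

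**Assumption 1.** $H$ has full row rank $r<n$, and $(A(\mu),H)$ is observable for at least one real $\mu$.

The estimator structure of interest [1, Eqs. (3)–(4)] is
$$\bar x_{k+1,i}=F\hat x_{k,i}+a\sum_{j\in\mathcal N_i}\pi_{ij}G\hat x_{k,j},\tag{2}$$
$$\hat x_{k+1,i}=\bar x_{k+1,i}+K_{k+1}(y_{k+1,i}-H\bar x_{k+1,i}),\tag{3}$$
with $\hat x_{0,i}=0$. Here the gain is required to be the same for all nodes and all $W\in\mathcal W$.

As a benchmark, call an estimator *distributed* if $\hat x_{k,i}$ is a measurable function of those $y_{l,j}$ for which $j$ is at most $k-l$ hops from $i$. The function may depend on the entire network. This covers every scheme that exchanges messages once per step, before the new measurement is taken, as Algorithm 1 of [1] does.

Let $e_{k,i}=x_{k,i}-\hat x_{k,i}$, and let $e_k$ be the stacked error. A family of estimators, one for each $W\in\mathcal W$, is *scalable* if
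$$\sup_{W,k,i}\mathbb E\|e_{k,i}\|^2<\infty .$$
It has *rate* $\gamma$ if, in the absence of noise, $\|e_k\|\le C\gamma^k\|x_0\|$ for all $W$, $k$ and $x_0$.

**Problem 1:** For which nodes and classes $\mathcal W$ does a scalable distributed estimator exist, and what is the best rate?

**Problem 2:** Is anything lost by using only (2)–(3) with a common gain?

With a $T$-periodic gain, one period multiplies the noise-free error by $M(W)$, where
$$M=(I-K_TH)A\cdots(I-K_1H)A\in\mathcal P_T^{n\times n}.\tag{4}$$
Such a product is called a *word* of length $T$.

If $\|M\|_\Omega\le\gamma^T$, then Lemma 1 gives rate $\gamma$. If also $\gamma<1$, the estimator is scalable. Indeed, a noise vector of age $l$ enters $e_k$ through a matrix of norm at most $C\gamma^l$, and the triangle inequality bounds the mean-square error (MSE) of each node. The same reasoning applies to the other periodic linear estimators below.

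## III. Main Results

### A. The Coupling Limit of Distributed Estimators

A pair $(p,z)\in\mathbb C_\infty\times\mathbb C$ is a *hidden mode* if
$$A(p)v=zv,\qquad Hv=0$$
for some $v\ne0$, where $A(\infty)=G$. Under Assumption 1, some maximal minor of the observability matrix is a nonzero polynomial, so there are finitely many hidden modes. Define
$$\rho=\max_{(p,z)\ \mathrm{hidden}}\begin{cases}|z|/\psi(p),&p\ne\infty,\\ \sigma|z|,&p=\infty,\end{cases}\tag{5}$$
with $\rho=0$ if there are none.

**Theorem 1.** Suppose that Assumption 1 holds and $\rho>0$. For all $k\ge1$ and $N>2k+2$, the class $\mathcal W$ contains a ring of $N$ nodes on which every distributed estimator satisfies
$$\mathbb E\|e_{k,i}\|^2\ge\kappa_1\sum_{t=0}^{k-1}\frac{\rho^{2t}}{2t+1}\qquad\text{for all }i.\tag{6}$$
No family of distributed estimators has a rate smaller than $\rho$.

Appendix A contains the proof.

**Theorem 2.** Under Assumption 1, every rate $\gamma>\rho$ is achieved by Algorithm 1, with a period and coefficients that do not depend on $N$ or $W$. Consequently, a scalable family of distributed estimators exists if and only if $\rho<1$.

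Appendix B proves the theorem and constructs the coefficients $Y_{l,j}$.

> **Algorithm 1** (one period at node $i$). Set $\xi_{-1,i}=0$. For $t=0,\dots,D$:
> 1. Receive the previous estimates and $\xi_{t-1,j}$ from the neighbors.
> 2. Predict by (2), and store the innovation $\tilde y_{t,i}$.
> 3. Set $\xi_{t,i}=a\sum_j\pi_{ij}\xi_{t-1,j}+\sum_{l\le t}Y_{l,D-t}\,\tilde y_{l,i}$.
> 4. Output the prediction if $t<D$, and the prediction plus $\xi_{D,i}$ if $t=D$.

**Remark 1.** Detectability of all networks in the class involves only the hidden modes with $p\in\Omega$. The other modes matter because information is delayed. Such a mode is an invisible wave that grows by $|z|$ per step and by $\psi(p)$ per hop. It defeats every estimator when its growth in time is at least its growth in space.

For the directed class with $c=0$ and $b=1$, the condition $\rho<1$ is the 2-D detectability test on the closed bidisc, cf. [8]. The use of the Nullstellensatz in Appendix B is also customary in 2-D theory.

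### B. Design of a Common Periodic Gain

Algorithm 1 stores innovations and sends a second vector. The next theorem shows that neither is usually needed.

**Theorem 3.** Fix $H$, and let Assumption 1 hold. In cases (a)–(c), every rate $\gamma>\rho$ is achieved by (2)–(3) with a periodic gain that is common to all nodes and all $W\in\mathcal W$.

**(a)** $G=gI$ for a scalar $g$, or $n=2$.

**(b)** $r\ge2$, for almost all $(F,G)$. In this case $\rho=0$, and the period can be chosen independently of $c$, $b$ and $\gamma$.

**(c)** $r=1$, for almost all $(F,G)$ such that $\det(F+\mu G)$ has a real root. For odd $n$, this means almost all $(F,G)$.

**(d)** For $r=1$ and almost all remaining $(F,G)$, the same conclusion holds after adding a term $K'(y_{k,i}-H\hat x_{k,i})$, with constant $K'$, to (2).

The proof occupies Appendix C.

**Corollary 1.** Let $G=gI$, and let $(F,H)$ be observable with $\operatorname{rank}H=r<n$. Consider all symmetric $[\pi_{ij}]$ with eigenvalues in $[\lambda_1,\lambda_2]$, where $\lambda_1<\lambda_2$, and let $a>0$. A scalable distributed estimator exists if and only if
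$$a\,|g|\,(\lambda_2-\lambda_1)<4.\tag{7}$$
In that case, (2)–(3) with a common periodic gain is one.

Indeed, the only hidden mode is $(\infty,g)$, and $\sigma=a(\lambda_2-\lambda_1)/4$. Like the criterion of [1, Theorem 2], condition (7) involves only the coupling. However, it is necessary and sufficient, and it does not depend on $N$.

**Remark 2.** A word has $O(T)$ free parameters, but $n^2(T+1)$ coefficients, so it cannot imitate an arbitrary dynamic estimator. The proof of (b) and (c) instead amplifies one innovation and lets it circulate in the measured component of the error, which then acts as a memory cell. This allows the rank of the period map to be reduced one step at a time. With two outputs the rank falls to zero. With one output it falls to one, and the last direction is shaped by Chebyshev polynomials.

Annihilating vectors by memoryless feedback is familiar from [11]. The greater expressive power of limits of matrix products is familiar from algebraic complexity [13].

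The words "almost all" cannot be removed.

**Proposition 1.** There is a node with $n=3$ and $r=1$ with the following property. For the undirected class with $c=0$ and any $b\ge64$, one has $\rho=1/2$, but no gain sequence common to all nodes and all $W$ gives (2)–(3) a rate below one.

Appendix D gives the node.

### C. Covariance Bounds and Model Uncertainties

Put $A_{ij}=a\pi_{ij}G$ for $j\ne i$, and $A_{ii}=F+a\pi_{ii}G$. Suppose that a recursion bounds the local error covariances for all values of the unknown cross-covariances. Then it does so when they are zero. Hence its matrices $\Sigma_{k,i}\ge0$ satisfy
$$\Sigma_{k+1,i}\ge(I-K_{k+1,i}H)\Big(\sum_jA_{ij}\Sigma_{k,j}A_{ij}^\top+Q_{k,i}\Big)(I-K_{k+1,i}H)^\top,\tag{8}$$
where the gains may depend on the node.

**Proposition 2.** Let $H$ have full row rank $r$, and let $n\ge3r$. For almost all $(F,G)$, the following holds for every $[\pi_{ij}]$ in which each node has a neighbor other than itself. If $a$ is sufficiently large, then every solution of (8) diverges exponentially at every node, whatever the gains.

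The proof is in Appendix D.

**Remark 3.** For $r\ge2$ and $n\ge3r$, Theorem 3(b) and Proposition 2 both apply to almost all nodes. Every bound of the form (8) then fails beyond a finite coupling strength. Yet the same estimator structure is scalable at every coupling strength.

The design also tolerates small nonlinearities, as well as the bounded uncertainties of [1, Assumption 5].

**Corollary 2.** Fix a periodic gain for (2)–(3) with rate $\gamma<1$. There is $\varepsilon>0$, independent of $N$ and $W$, with the following property. Let node $i$ contain a known $\varepsilon$-Lipschitz term $\varphi_{k,i}(x_{k,i})$ and an unknown term of norm at most $\kappa_u$. If $\varphi_{k,i}(\hat x_{k,i})$ is added to (2), then $\sup_{W,k}N^{-1}\mathbb E\|e_k\|^2<\infty$.

*Proof:* Let $\epsilon_k=(N^{-1}\mathbb E\|e_k\|^2)^{1/2}$. By periodicity and variation of constants,
$$\epsilon_k\le C+C\sum_{l<k}\gamma^{k-1-l}(\varepsilon\epsilon_l+\kappa_u).$$
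This sequence is uniformly bounded when $C\varepsilon<1-\gamma$. ∎

## IV. Examples

All values in this section follow from closed-form expressions.

**Part 1:** Linearize the simulation model of [1] at the origin, and give every node the first sensor of that model:
$$F=\begin{bmatrix}0.9&0.5\\-0.5&0.9\end{bmatrix},\qquad G=0.2I,\qquad H=[0.90\ \ 0.25].$$
Let $[\pi_{ij}]=-0.1\mathcal L$, where $\mathcal L$ is an unweighted undirected Laplacian with eigenvalues in $[0,4]$. This includes the complete graph on four nodes and all rings and chains. By (7), the exact limit is $a<50$.

The gain
$$K(\tau)=[\,4.5-\tau,\ \ 18.7+3.6\tau\,]^\top/8.725$$
projects the error onto $v=[5,-18]^\top$, and
$$(I-K(\tau)H)A(\mu)v=0.2(\mu-\tau)v .$$
Cycling through the roots of $\Theta_T$ therefore gives a scalable estimator whenever $2(0.02a)^T<1$.

| Period $T$ | 1 | 2 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|
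| Bound on $a$ | 25 | 35.4 | 42.0 | 45.9 | 50 |

For comparison, [1, Theorem 2] guarantees bounded recursive matrices when $\sqrt{a+a^2}<50/(N-1)$. This gives about $a<16.2$ for $N=4$, and $a<0.21$ for $N=101$.

**Part 2:** Let
$$H=[1\ \ 0],\qquad A(\mu)=\begin{bmatrix}0&\mu-1\\0&3\end{bmatrix},\qquad c=0 .$$
The only hidden mode is $(1,3)$. For $b<1$, a centralized estimator obtains a uniformly bounded MSE by inverting $W-I$. By (5), a scalable distributed estimator exists only for $b<3/5$ in the undirected class, and only for $b<1/3$ in the directed class. Theorem 3(a) attains both limits.

## V. Conclusions

For identical linear nodes satisfying Assumption 1, the index $\rho$ decides whether scalable one-hop estimation is possible, and it equals the optimal rate. In the cases of Theorem 3(a)–(c), local innovations and one common periodic gain lose nothing in either respect.

The constructions for generic nodes use long periods and large gains, and no claim is made that their MSE constants are small. It remains open whether $K'$ can be dropped in Theorem 3(d), which concerns even $n\ge4$. The exact limit for heterogeneous sensors is also open.

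## Appendix A: Proof of Theorem 1

Take the ring $(Wx)_j=cx_j+\sigma(x_{j-1}+x_{j+1})$ in the undirected case, and $(Wx)_j=cx_j+\sigma x_{j+1}$ in the directed case. Label the node under consideration $0$. For $t\le k$, the set $\mathcal C_t$ of nodes within $t$ hops of it is $\{-t,\dots,t\}$ or $\{0,\dots,t\}$, respectively.

Let $(p,z)$ attain (5), with a unit vector $v$. For $0\le t\le k$, define a complex perturbation $d^t$ of the state at time $k-t$.

- If $p$ is finite, put $d^t_j=\zeta(p)^jv$ on $\mathcal C_t$, and zero elsewhere. By induction, after $l\le t$ steps the perturbation equals $z^l\zeta(p)^jv$ on $\mathcal C_{t-l}$.
- If $p=\infty$, put $d^t_t=v$, and zero elsewhere. After $l$ steps, the perturbation on $\mathcal C_{t-l}$ equals $(\sigma z)^lv$ at node $t-l$ and vanishes at the other nodes.

Since $Hv=0$, no measurement available to $\hat x_{k,0}$ changes. After multiplying $d^t$ by a scalar, one may assume that $\|d^t\|^2\le2t+1$ and that $x_{k,0}$ changes by $\rho^tv$.

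Let $S$ denote the sum in (6). Perturb $\omega_{k-1-t}$ by $\rho^td^t/(2t+1)$ for each $t<k$. The total perturbation has squared norm at most $S$, and it changes $x_{k,0}$ by $Sv$. Hence its real or its imaginary part is an invisible real direction $d\ne0$ whose effect $\delta x$ on $x_{k,0}$ satisfies $\|\delta x\|^2\ge S\|d\|^2$.

Let $Q$ be the covariance of the stacked process noise $\omega$. Write
$$\omega=\lambda d+\omega',\qquad\lambda=\frac{d^\top Q^{-1}\omega}{d^\top Q^{-1}d}.$$
Then $\lambda$ is independent of $\omega'$ and has variance at least $\kappa_1/\|d\|^2$. The available data do not depend on $\lambda$. Therefore
$$\mathbb E\|e_{k,0}\|^2\ge\kappa_1\|\delta x\|^2/\|d\|^2\ge\kappa_1S .$$

For the rate, take the noise-free initial states $\pm d$, where $d$ is the appropriate real or imaginary part of $d^k$. They produce the same data. For one of them, $\|e_{k,0}\|\ge\rho^k\|d\|/\sqrt{2k+1}$. ∎

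## Appendix B: Proof of Theorem 2

For $p\in\mathbb C_\infty$, define a complex polynomial of formal degree $T$ by
$$E_{p,T}=\begin{cases}1,&p\in\Omega,\\ \Theta_T/\Theta_T(p),&p\in\mathbb C\setminus\Omega,\\ \Theta_T,&p=\infty.\end{cases}$$
By Lemma 2, every hidden mode $(p,z)$ satisfies
$$E_{p,T}(p)=1,\qquad\|z^TE_{p,T}\|_\Omega\le C\rho^T,\tag{9}$$
with $C$ independent of $T$. Fix $\rho<\gamma_1<\gamma$, and fix $T$ with $C\rho^T<\gamma_1^T$.

Let $\mathcal I\subset\mathbb R[s,\mu,Z]$ be the homogeneous ideal generated by the $n\times n$ minors of
$$\begin{bmatrix}ZI-sF-\mu G\\H\end{bmatrix}.$$
Its complex zeros are the origin and the lines representing hidden modes. Put
$$\phi(X)=X\prod_{(p,z)\ \mathrm{hidden}}(X-z^TE_{p,T}).$$
The form $\phi(Z^T)$ is real, by conjugate symmetry, and it vanishes on all these zeros. By the Nullstellensatz, $\phi(Z^T)^{l_0}\in\mathcal I$ for some $l_0$.

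Let $R_J(X)$ be the remainder of $X^J$ modulo $\phi^{l_0}$, and put $D=TJ$. The form $Z^D-R_J(Z^T)$ lies in $\mathcal I$. Applying the adjugate formula to each minor gives
$$(Z^D-R_J(Z^T))I=Y'(ZI-A)+\sum_{l=0}^DY_lZ^lH,\qquad Y_l\in\mathcal P_{D-l}^{n\times r},$$
for some polynomial matrix $Y'$. Substituting $A$ for $Z$ from the right yields
$$A^D-\sum_lY_lHA^l=R_J(A^T).\tag{10}$$

The coefficients of $R_J$ are entries of the $J$th power of the companion matrix of $\phi^{l_0}$. On the compact set $\Omega$, that matrix has spectral radius below $\gamma_1^T$. Cauchy's formula therefore gives $\|R_J(A^T)A\|_\Omega\le C\gamma_1^{D}$, with $C$ independent of $J$. This is less than $\gamma^{D+1}$ for large $J$.

Let $Y_{l,j}$ be the coefficient of $\mu^j$ in $Y_l$. Algorithm 1 computes $\xi_D=\sum_lY_l(W)\tilde y_l$ by Horner's rule. Without noise, $\tilde y_l=(HA^{l+1})(W)e$, where $e$ is the error at the start of the period. By (10), the period map is $(R_J(A^T)A)(W)$, which proves the rate.

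The last assertion follows from (6), since the series diverges when $\rho\ge1$. ∎

## Appendix C: Proof of Theorem 3

### Part 1: Reduction to the kernel of $H$

Let $V=\ker H\cong\mathbb R^m$, where $m=n-r$. Choose a complement $U'$ of $V$, with coordinates given by $H$. For $w\in V$, write $Aw=(qw,Pw)\in U'\oplus V$. Then $q\in\mathcal P_1^{r\times m}$ and $P\in\mathcal P_1^{m\times m}$, and $(P,q)$ has the same hidden modes as $(A,H)$. The matrices $I-KH$ are exactly the linear maps that fix $V$ pointwise.

Consider the limits of words of length $T$ whose range lies in $V$. Let $\mathcal R_T$ be the set of their restrictions to $V$, and let $\mathcal R=\bigcup_T\mathcal R_T$. Then
$$\mathcal R_S\mathcal R_T\subset\mathcal R_{S+T},\qquad P+Lq\in\mathcal R_1\quad\text{for all }L\in\mathbb R^{m\times r}.$$

Preceding an element of $\mathcal R_T$ by one step that projects onto $V$ increases its norm by at most a fixed factor. Also, a strict norm bound passes from a limit to nearby words. Hence it suffices to find $\gamma_1<\gamma$ and elements $M\in\mathcal R_T$, with $T$ arbitrarily large, such that $\|M\|_\Omega\le C\gamma_1^T$.

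### Part 2: Case (a)

Let $G=gI$. Then $\rho=|g|\sigma$, the matrix $q$ is constant, and $P=P_0+g\mu I$ with $(P_0,q)$ observable. Choose $L_t$ so that $P_0+L_tq+g\tau_tI$ is nilpotent. For $J>m$, the binomial formula gives
$$\|(P+L_tq)^J\|\le CJ^m|g(\mu-\tau_t)|^{J-m}\qquad\text{on }\Omega .$$
The product over $t=1,\dots,T$ lies in $\mathcal R_{TJ}$. Its norm is at most $C^TJ^{mT}(2\rho^T)^{J-m}$, with $C$ independent of $J$. Choose $T$ with $2^{1/T}\rho<\gamma$, and let $J\to\infty$.

Let $n=2$. The scalar $q$ has one root $p\in\mathbb R\cup\{\infty\}$, and the only hidden mode is $(p,z)$ with $z=P(p)$. The factors $P+Lq$ range over all elements of $\mathcal P_1$ with value $z$ at $p$. Since $z^TE_{p,T}$ is a product of $T$ such factors, (9) applies.

### Part 3: Generic conditions

If $r>2$, discard all but two rows of $H$. From now on, $r\in\{1,2\}$ and $n\ge3$.

For almost all $(F,G)$, the matrix $G$ is invertible and $G^{-1}F$ has distinct eigenvalues. In cases (b) and (c), this matrix has a real invariant subspace $U$ of dimension $r$. With $U'=GU$, one has $FU+GU\subset U'$.

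Suppose that $U$ and $U'$ are both complementary to $V$, and use $H$ as coordinates on each. As maps from $U\oplus V$ to $U'\oplus V$ and back,
$$A=\begin{bmatrix}\alpha&q\\0&P\end{bmatrix},\qquad I-KH=\begin{bmatrix}\Gamma&0\\L&I\end{bmatrix},\tag{11}$$
where $\alpha\in\mathcal P_1^{r\times r}$, and $\Gamma$ and $L$ are arbitrary real matrices.

For $r=1$, let $O$ be the matrix with rows $q,qP,\dots,qP^{m-1}$. Put $\Delta=\det O\in\mathcal P_h$, where $h=m(m+1)/2$. Write $\det(ZI-P)=\sum_{j=0}^m\beta_jZ^{m-j}$, and define
$$B_1=\sum_{j=0}^{m-2}\beta_jP^{m-2-j},\qquad B_2=B_1P+\beta_{m-1}I .$$
By the Cayley–Hamilton theorem, $B_2P=-\beta_mI$.

The following conditions will be used.

- **(G1)** $\det\alpha\cdot\det P$ has $n$ distinct finite roots.
- **(G2)** For $r=2$: $(P(p),q(p))$ is observable for every $p\in\mathbb C_\infty$. If $m\ge2$, then $q$ has rank two at some point.
- **(G3)** For $r=1$: $\Delta$ has $h$ distinct finite roots, none of which is a root of $\det P$.
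- **(G4)** For $r=1$: the entries of $qB_1$ span $\mathcal P_{m-1}$. The entries of $qB_2$, together with $\alpha\beta_{m-1}$, span $\mathcal P_m$.

Each condition fails only on a null set of $(\alpha,q,P)$. This is clear for (G1) and for the rank condition in (G2).

For observability in (G2), fix $(p,z)$ and the direction of $v$. The equations $P(p)v=zv$ and $q(p)v=0$ impose $m+2$ independent conditions on $(P,q)$, while the fixed data have $m+1$ parameters.

Conditions (G3) and (G4) are Zariski open, so one example of each suffices. For (G3), take $P=\operatorname{diag}(P_i)$ with generic entries and a generic $q$. Then $\Delta=\prod_iq_i\prod_{i<j}(P_j-P_i)$.

For (G4), take $\alpha=\mu$, $q=[1,0,\dots,0,\mu]$ and $P=\mu I+\Lambda$, where $\Lambda$ is the upper shift matrix. Then
$$B_1=\sum_{j=0}^{m-2}(-1)^{m+j}(m-1-j)\mu^{m-2-j}\Lambda^j,\qquad B_2=\sum_{j=0}^{m-1}(-1)^{m+j+1}\mu^{m-1-j}\Lambda^j .$$
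The entries of $qB_1$ are nonzero multiples of $\mu^{m-2},\dots,1,\mu^{m-1}$. Up to signs, those of $qB_2$ are $\mu^{m-1},\dots,\mu,\ \mu^m\pm1$. Finally, $\alpha\beta_{m-1}=\pm m\mu^m$.

To transfer these conditions to $(F,G)$, consider all tuples $(F,G,U,U')$ with $\dim U=\dim U'=r$ and $FU+GU\subset U'$. They form a manifold of dimension $2rm+2(n^2-rm)=2n^2$. The tuples that violate complementarity or one of the conditions form a null subset. Its image under the smooth projection to $(F,G)\in\mathbb R^{2n^2}$ is null. Thus (11) and the relevant conditions hold for almost all $(F,G)$ in cases (b) and (c).

### Part 4: The memory cell

**Lemma 3.** Under (G1), $P^T+Xq\in\mathcal R_T$ for all $T\ge2$ and all $X\in\mathcal P_{T-1}^{m\times r}$.

*Proof:* By (11), one step maps $(y,w)$ to $(\Gamma\bar y,\ Pw+L\bar y)$, where $\bar y=\alpha y+qw$. Use the following pairs $(\Gamma,L)$:

- $(I/\epsilon,\ L_1)$ at step $1$;
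- $(I,\ \epsilon L_t)$ at steps $1<t<T$;
- $(0,\ \epsilon L_T)$ at step $T$.

By induction, as $\epsilon\to0$, each $w_t$ converges and $\epsilon\bar y_t\to\alpha^{t-1}\bar y_1$ for $t\ge2$. Hence the word converges, and its limit has range in $V$. The restriction of the limit to $V$ is $P^T+Xq$, where
$$X=\sum_{t=1}^TP^{T-t}L_t\alpha^{t-1}.$$

It remains to show that the linear map $(L_t)\mapsto X$ is onto. Both spaces have dimension $mrT$, so injectivity suffices. Suppose that $X=0$. At a root $p$ of $\det\alpha$, apply $X(p)$ to a null vector of $\alpha(p)$. Since $P(p)$ is invertible, $L_1$ annihilates that vector. The null vectors at the $r$ roots are independent, because a common null vector at two points would give $\det\alpha\equiv0$. Thus $L_1=0$. Cancel $\alpha$ on the right and repeat. ∎

The next observation is used in both remaining cases. For a zero-free $v\in\mathcal P_d^m$, define
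$$v_0=v,\qquad v_{l+1}=(P+L_lq)v_l,\qquad\eta_l=qv_l,\tag{12}$$
with gains $L=(L_0,\dots,L_{m-1})$, temporarily allowed to be complex.

**(O)** If $(P(p),q(p))$ is observable, then $\eta_l(p)\ne0$ for some $l\le m-1$. Whenever $\eta_l(p)\ne0$, the vector $v_{l+1}(p)$ is a surjective affine function of $L_l$.

The first assertion holds because otherwise $qP^lv$ would vanish at $p$ for all $l<m$. The second is immediate from (12).

A dimension count will accompany (O). Suppose that a constructible set of pairs $(p,L)$ has fibers of codimension at least two in $L$, except for finitely many $p$ where the codimension is at least one. Then its projection lies in a proper algebraic subset, so almost every real $L$ avoids it.

### Part 5: Case (b)

By (G2), there are no hidden modes, so $\rho=0$. It is shown next that every zero-free $v$ is annihilated by an element of $\mathcal R$.

Let $m\ge2$, and suppose that $\eta_m(p)=0$. By (O), there is $l<m$ with $\eta_l(p)\ne0$ and $\eta_{l+1}(p)=0$. This event has codimension at least $\operatorname{rank}q(p)$ in $L$. That rank is always positive, and it equals two at all but finitely many points. Hence, for almost every real $L$, the vector $\eta_m$ is zero-free.

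The two entries of $\eta_m$ are then coprime forms of degree $d+m+1$. By the nonsingularity of their Sylvester matrix, for large $T$ there is $X\in\mathcal P_{T-1}^{m\times2}$ with $X\eta_m=-P^Tv_m$. Thus $(P^T+Xq)v_m=0$, and Lemma 3 applies. If $m=1$, then $\eta_0$ is already zero-free, and the same argument applies to $v_0$.

Each nonzero column of an element of $\mathcal R$ is a multiple of a zero-free vector. Annihilating the columns one at a time gives $0\in\mathcal R_T$ for some $T$ that depends only on $(F,G,H)$. So there are words of length $T+1$ with arbitrarily small coefficients. This proves (b).

### Part 6: Case (c)

Here $r=1$ and $m\ge2$. Each root $p$ of $\Delta$ is simple, so $\mathcal U_p=\ker O(p)$ is a line. It is an eigenspace direction of $P(p)$, with an eigenvalue $z_p\ne0$. The pairs $(p,z_p)$ are all the hidden modes. Since $O$ has rank at least $m-1$ everywhere, $q$ vanishes nowhere.

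**Lemma 4.** Let $v\in\mathcal P_d^m$ and $u\in\mathcal P_{d'}^m$ be zero-free. Suppose that $u(p)\in\mathcal U_p$ at every root $p$ of $\Delta$ where $v(p)\in\mathcal U_p$. Then $Mv$ is a scalar polynomial multiple of $u$ for some $M\in\mathcal R$.

*Proof: Step 1 (lengths).* Put $\bar d=d+m+1$. Choose $S\ge\bar d$ such that
$$\theta=q\operatorname{adj}(P^S)u\not\equiv0 .$$
One of any $m$ consecutive values of $S$ works, because $P$ is invertible and $(P,q)$ is observable over $\mathbb R(\mu)$.

Next, choose $T\ge(m-1)S+d'$ such that $q$ and $qP^T$ are independent over $\mathbb R(\mu)$. One of any two consecutive values works, since $q$ and $qP$ are independent.

Let $\mathcal B$ be the finite set consisting of $\infty$, the roots of $\Delta\theta$, and the points where $q$ and $qP^T$ are dependent.

*Step 2 (general position).* Let $\delta$ be the greatest common divisor of the entries of $Ov$. Since $\operatorname{adj}(O)Ov=\Delta v$ and $v$ is zero-free, $\delta$ divides $\Delta$. Its roots are exactly the points $p$ with $v(p)\in\mathcal U_p$. From (12),
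$$\eta_l=qP^lv+\sum_{j<l}(qP^{l-1-j}L_j)\eta_j .$$
By induction and the Cayley–Hamilton theorem, $\delta$ divides every $\eta_l$.

For almost every real $L$, the following statements hold:

1. $\tilde\eta=\eta_m/\delta$ has no root in $\mathcal B$.
2. $\eta_m$ and $qP^Tv_m$ have no common root outside $\mathcal B$.

To prove the first, fix $p\in\mathcal B$. Some $l<m$ has $(qP^lv/\delta)(p)\ne0$. Take $L_j=0$ for $j<l$. Now $\eta_{j+1}=qPv_j+(qL_j)\eta_j$ and $q(p)\ne0$. So the later gains can be chosen successively to keep $(\eta_{j+1}/\delta)(p)\ne0$. Thus $\tilde\eta(p)$ is a nonzero polynomial in $L$.

To prove the second, let $p\notin\mathcal B$ be a common root. By (O), there is a last index $l<m$ with $\eta_l(p)\ne0$. If $l=m-1$, then $v_{l+1}(p)$ is annihilated by $q(p)$ and $(qP^T)(p)$. If $l<m-1$, it is annihilated by $q(p)$ and $(qP)(p)$. In either case, these are two independent conditions on $L_l$, and the dimension count applies.

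Fix such an $L$. Then $\eta=\eta_m=\delta\tilde\eta$ has degree exactly $\bar d$, and its two factors are coprime. Put $x=P^Tv_m$. Both $qx$ and $\theta$ are units modulo $\tilde\eta$.

*Step 3 (interpolation).* By the Chinese remainder theorem, choose $Y\in\mathcal P_{\bar d-1}^m$ with
$$Y\equiv0\pmod\delta,\qquad Y\equiv(u-P^Sx)/(qx)\pmod{\tilde\eta}.$$
By Lemma 3, $\Phi=P^S+Yq$ belongs to $\mathcal R$. Modulo $\tilde\eta$,
$$\Phi x\equiv u,\qquad\det\Phi=\det P^S+q\operatorname{adj}(P^S)Y\equiv\theta/(qx).$$
At a root $p$ of $\delta$, the matrix $\Phi(p)=P(p)^S$ is invertible by (G3). Moreover, $\Phi(p)x(p)\in\mathcal U_p=\mathbb Cu(p)$.

These roots are simple. Hence, modulo $\eta$, the polynomial $\det\Phi$ is a unit and $\Phi x$ is a scalar multiple of $u$. Therefore
$$x\equiv f\operatorname{adj}(\Phi)u\pmod\eta$$
for some $f\in\mathcal P_{\bar d-1}$.

By the choice of $T$, both sides have degree at most $T+\bar d-1$. So
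$$X=(f\operatorname{adj}(\Phi)u-x)/\eta\in\mathcal P_{T-1}^m,$$
and $\Phi(P^T+Xq)v_m=f\det\Phi\cdot u$. ∎

*A singular element of $\mathcal R$.* Two steps with gains $(\Gamma,L_1)$ and $(0,L_2)$ act on $V$ as
$$M_*=(P+L_2q)(P+L_1q)+\Gamma\alpha L_2q .$$
By (G4), choose $L_2$ with $qB_1L_2=\beta_{m-1}$. Then $qB_1(P+L_2q)=qB_2$, so
$$qB_1M_*=(-\beta_m+qB_2L_1+\Gamma\alpha\beta_{m-1})\,q .$$
By (G4) again, $L_1$ and $\Gamma$ can be chosen to make this zero. Since $qB_1\ne0$, the matrix $M_*\in\mathcal R_2$ is singular over $\mathbb R(\mu)$. Let $u_*$ be a zero-free null vector of it.

*Reduction to rank one.* Let $M\in\mathcal R$ have rank at least two over $\mathbb R(\mu)$. By the Smith form, its column space contains two polynomial vectors that are independent at every finite point. A suitable constant combination $v$ of them is zero-free and satisfies $v(p)\notin\mathcal U_p$ at every root of $\Delta$.

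Lemma 4 gives $M'\in\mathcal R$ such that $M'v$ is a multiple of $u_*$. Then $M_*M'v=0$, so $M_*M'M$ has smaller rank than $M$. Repeating this yields an element $vw^\top\in\mathcal R$, with $v$ zero-free and $w$ polynomial.

*The last direction.* Let $u_0\in\mathcal P_{h-1}^m$ be the first column of $\operatorname{adj}O$. Then $qu_0=\Delta$, and $u_0(p)\in\mathcal U_p$ at every root $p$ of $\Delta$.

The vector $u_0$ is zero-free. Away from the roots of $\Delta$, this follows from $qu_0=\Delta$. At a root, the rows $q,\dots,qP^{m-2}$ are independent and $P$ is invertible, so the rows $qP,\dots,qP^{m-1}$ are independent as well. By Lemma 4, $\mathcal R$ therefore contains a fixed element $u_0w_0^\top$.

Let $\ell_p$ be the Lagrange basis polynomials for the roots of $\Delta$, and put
$$x_T=\sum_{\Delta(p)=0}z_p^T\,E_{p,T}\,\ell_p\,u_0(p).$$
This vector is real and has degree at most $T+h-1$. It agrees with $P^Tu_0$ at every root of $\Delta$. Hence $X=(x_T-P^Tu_0)/\Delta\in\mathcal P_{T-1}^m$. By Lemma 3,
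$$(P^T+Xq)\,u_0w_0^\top=x_Tw_0^\top\in\mathcal R .$$
Its length is $T$ plus a constant, and by (9) its norm on $\Omega$ is at most $C\rho^T$. This proves (c).

### Part 7: Case (d)

The extra term replaces $F$ by $F-K'H$ in the error dynamics. It leaves the hidden modes unchanged. By Fubini's theorem, for almost all $(F,G)$, the pair $(F-K'H,G)$ avoids the null set of Part 3 for almost all $K'$.

When $F$ is invertible, $\det(F-K'H)$ is a nonconstant affine function of $K'$. So, for invertible $G$, there is a nonempty open set of $K'$ on which $\det(F-K'H)\det G<0$. For these $K'$, the polynomial $\det(F-K'H+\mu G)$ has a positive root, and (c) applies. ∎

## Appendix D: Proofs of Propositions 1 and 2

*Proof of Proposition 1:* Take $H=[1\ \ 0\ \ 0]$ and
$$A=\begin{bmatrix}0&q\\0&P\end{bmatrix},\qquad q=[\mu\ \ 1]B,\qquad P=\operatorname{diag}(1,\mu)B,\qquad B=\frac18\begin{bmatrix}-3&1\\1&-3\end{bmatrix}.$$
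A finite hidden mode requires $B[1,-p^2]^\top=z[1,-p]^\top$. This gives $(p-1)^3=0$ and $z=-1/2$. There is no hidden mode at infinity, since $[0,1]^\top$ is not an eigenvector of $B$. Thus $\rho=1/2$.

The first column of $A$ is zero. So the lower-right block of any word of length $k$ is a product of $k$ factors $P+Lq$, and
$$\det(P+Lq)=(L_1\mu^2+\mu+L_2)/8 .$$
Substitute $\mu=\sigma(\zeta+\zeta^{-1})$ and multiply by $\zeta^2$. The result has degree at most four, and its coefficient of $\zeta^3$ is $\sigma/8$.

Mahler's inequality [14] bounds this coefficient by four times the geometric mean of the modulus on the unit circle. That mean is therefore at least $\sigma/32=b/64$. Geometric means multiply, so every word $M$ of length $k$ satisfies
$$\|M\|_\Omega^2\ge(b/64)^k\ge1 .$$
Finally, $\sup_{W\in\mathcal W}\|M(W)\|=\|M\|_\Omega$. ∎

*Proof of Proposition 2:* Let $V=\ker H$ and $V_2=V\cap GV$, and let $V_1$ be the orthogonal complement of $V_2$ in $V$. One has $\dim V_2\ge n-2r\ge r$. So, for invertible $G$ and almost all $F$,
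$$FV_2+GV=\mathbb R^n .$$
For $a\ge1$, define
$$\mathcal D=\{x_1+x_2:\ x_1\in V_1,\ x_2\in V_2,\ \|x_1\|\le1,\ \|x_2\|\le\sqrt a\}.$$
Constants below may depend on $[\pi_{ij}]$, but not on $a$.

Take $x=x_1+x_2\in\mathcal D$. Write $x_1=Fv+Gv'$, with $v\in V_2$, $v'\in V$ and $\|v\|,\|v'\|\le C$. Write $x_2=Gv''$, with $v''\in V$ and $\|v''\|\le C\sqrt a$. For a neighbor $j\ne i$,
$$x=A_{ii}v+A_{ij}\tilde v,\qquad\tilde v=\frac{v'+v''-a\pi_{ii}v}{a\pi_{ij}},$$
and both $v$ and $\tilde v$ lie in $(C_1/\sqrt a)\mathcal D$ for a constant $C_1$.

Let $\mathcal E_{k,i}$ be the image of the unit ball under $\Sigma_{k,i}^{1/2}$. Every matrix $I-KH$ fixes $V$ pointwise. Hence (8) gives the implication
$$\mathcal E_{k,j}\supset t\mathcal D\ \text{ for all }j\quad\Longrightarrow\quad\mathcal E_{k+1,i}\supset\frac{t\sqrt a}{\sqrt2\,C_1}\,\mathcal D\ \text{ for all }i .$$
Since $Q_{0,i}\ge\kappa_1I$, the hypothesis holds at $k=1$ for some $t>0$. The bounds therefore diverge exponentially once $a>\max\{1,2C_1^2\}$. ∎
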